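# A Speed Limit for Off-Policy Expected Sarsa(λ) with Control Variate

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-step returns with a control variate promise fast off-policy evaluation with low variance. However, their known contraction rates describe the expected update. In the sampled update, the control variate comes from the table being learned, so the error of the table returns as noise. In this paper, we ask how fast the sampled iteration can converge when importance ratios are at most $\kappa$. For target policies spread over many actions, we find the exact worst-case mean-square rate of every fixed weighting of TD errors. The best rate with step-size at most one is $\gamma/(1+\psi)$, where $\psi=\sqrt{1/\kappa-\gamma^2}$ if $\gamma\kappa\le1$ and $\psi=(1-\gamma)/\sqrt{\kappa-1}$ otherwise. Furthermore, we propose MES(λ), which contracts by a factor of at most $1/(1+\psi)$ on every MDP. It is exactly optimal on-policy, and its off-policy contraction factor is optimal to first order as $\gamma\to1$. In contrast, no tuning makes Expected Sarsa(λ) with control variate more than four times as fast as one-step Expected Sarsa in the worst case.

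## Introduction

Multi-step methods are attractive because one update can do the work of many Bellman backups. Yang et al. (2019) analyze Expected Sarsa(λ) with control variate, ES(λ)-CV, which goes back to Sutton and Barto (2018) and De Asis and Sutton (2018). They describe two benefits: **(I)** its expected update contracts by $(\gamma-\gamma\lambda)/(1-\gamma\lambda)$, whatever the behavior policy; **(II)** its variance is small once the table is accurate.

However, these benefits interact. A long return reads many entries of the table through the control variate, and it writes their errors into the entry being updated. Raising λ therefore improves the mean and amplifies the noise. This suggests a question that we have not seen asked: *how much of the off-policy speed-up survives sampling, and which return keeps the most of it?*

In this paper, we answer the question for returns that weight importance-sampled TD errors by a fixed sequence. We say that a rate $r$ has *speed-up* $(1-r)/(1-\gamma)$, so one-step Expected Sarsa has speed-up 1.

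### Contributions

- We give the exact worst-case rate of every weighting in the many-action limit (Theorem 1). It shows that ES(λ)-CV has speed-up at most 4 and can diverge even on-policy.
- We find the optimal weighting in that limit, with a phase transition at $\gamma\kappa=1$ (Theorem 2). Off-policy, the speed-up stays bounded however long the horizon is. This remains true if infinite variance is allowed (Theorem 3).
- We prove that MES(λ) comes within one Bellman backup of the optimal rate on every MDP (Theorem 4). As $\gamma\to1$, the best speed-up that can be guaranteed in each round is exactly $\frac12\big(1+\sqrt{(\kappa+3)/(\kappa-1)}\big)$ (Theorem 5).

## Preliminary and Some Notations

**Problems.** Fix $\gamma\in(0,1)$ and $\kappa\ge1$. A *problem* consists of a finite MDP with finite-variance rewards, a target policy $\pi$, and a behavior policy $\mu$ with $\pi\le\kappa\mu$. Let $P$ be the transition matrix of $\pi$ on state-action pairs, and fix a stationary distribution $\xi$ of $P$. We measure errors by $\|x\|^2=\sum\xi x^2$ and $\|x\|_1=\sum\xi|x|$.

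For a table $x$, let $\bar x(s)=\sum_a\pi(a|s)x(s,a)$ and $u=x-\bar x$. Then
$$\|x\|^2=\|\bar x\|^2+\|u\|^2,\qquad Px=P\bar x,\qquad \|Px\|\le\|\bar x\|.\tag{1}$$

**Weighted Returns.** Along a trajectory $X_n=(S_n,A_n)$ generated by $\mu$, write $x_n=x(X_n)$ and $\bar x_n=\bar x(S_n)$. Let $\rho_n=\pi(A_n|S_n)/\mu(A_n|S_n)$ and $\rho_{1:n}=\rho_1\cdots\rho_n$, with $\rho_{1:0}=1$.

As in phased TD (Kearns and Singh 2000), a *round* draws one trajectory from every pair $X_0$ and sets
$$Q(X_0)\leftarrow Q_0+\sum_{n\ge0}h_n\rho_{1:n}\big(R_{n+1}+\gamma\bar Q_{n+1}-Q_n\big).\tag{2}$$
The real weights satisfy $\sum|h_n|<\infty$, and $h_0$ is the step-size. ES(λ)-CV with step-size $\alpha$ has $h_n=\alpha(\gamma\lambda)^n$. Rounds are independent. Unless stated otherwise, so are the trajectories within a round.

Let $\zeta_n=R_{n+1}+\gamma v^\pi(S_{n+1})-q^\pi(X_n)$. The error $x=Q-q^\pi$ evolves as $x^{(k+1)}=M_kx^{(k)}+\eta_k$, where $(M_k,\eta_k)$ are independent copies of
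$$(Mx)(X_0)=x_0+\sum_{n\ge0}h_n\rho_{1:n}(\gamma\bar x_{n+1}-x_n),\qquad \eta(X_0)=\sum_{n\ge0}h_n\rho_{1:n}\zeta_n.\tag{3}$$
In a deterministic environment $\eta=0$, however random the policies are. This is the benefit of the control variate.

**Rates.** The worst-case rate is
$$r(h)=\limsup_{k\to\infty}\ \sup\big(\mathbb E\|M_{k-1}\cdots M_0x\|^2\big)^{1/2k},$$
where the supremum is over all problems and all $\|x\|_\infty\le1$. We use two variants.

- Restricting to problems with $\pi(a|s)\le1/m$ gives $r_m(h)$. The *many-action rate* is $r_\infty(h)=\lim_m r_m(h)$.
- Using $(\mathbb E\|\cdot\|_1)^{1/k}$ gives the *absolute-error rate* $r_{\rm abs}(h)$.

Both are at most $r(h)$.

## Exact Rate of Weighted Returns

In this section, we first compute the rate of an arbitrary weighting, and then apply it to ES(λ)-CV. Let $g_0=1-h_0$ and $g_n=-h_n$ for $n\ge1$. Define
$$f(z)=1-(1-\gamma z)\sum_{n\ge0}h_nz^n,\qquad B(h)=\max_{|z|=1}|f(z)|,\qquad W(h)^2=\sum_{n\ge0}g_n^2\kappa^n .$$

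**Theorem 1 (Exact Rate).** *For every weighting, $r(h)\ge r_\infty(h)=\max\{B(h),W(h)\}$.*

*Proof.* See Appendix A. ∎

**Remark 1.** $B$ is the worst-case rate of the expected update, and $W$ measures the feedback through the control variate. Each of the two lower bounds is approached on a single deterministic MDP that does not depend on $k$.

### Instability of ES(λ)-CV

**Corollary 1.** *For ES(λ)-CV with $\alpha\in(0,1]$,*
$$r_\infty=\max\left\{1-\frac{\alpha(1-\gamma)}{1-\gamma\lambda},\ \sqrt{1-2\alpha+\frac{\alpha^2}{1-\kappa\gamma^2\lambda^2}}\right\},$$
*and $r_\infty=\infty$ if $\kappa\gamma^2\lambda^2\ge1$. In particular, $r\ge1-4(1-\gamma)$ for every $\alpha$ and $\lambda$.*

*Proof.* Here $f(z)=1-\alpha+\alpha\gamma(1-\lambda)z/(1-\gamma\lambda z)$ has nonnegative coefficients, so $B=f(1)$. Summing a geometric series gives $W$. If $W\le1$, then $\alpha\le2(1-\kappa\gamma^2\lambda^2)\le4(1-\gamma\lambda)$, which gives $B\ge1-4(1-\gamma)$. ∎

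At $\alpha=1$, the first entry of the maximum is the rate given by Yang et al.

**An Unstable Example.** Take one state, two equally likely actions, zero rewards and $\mu=\pi$. Let $\gamma=0.99$, $\lambda=0.95$ and $\alpha=0.5$. By Eq. (9) in Appendix A, $\mathbb E\|u\|^2$ grows by a factor above $1.2$ per round. Without the control variate, the λ-return is at most $\gamma\|Q\|_\infty$ in absolute value, so the same iteration converges on every sample path.

## Mixed Expected Sarsa(λ)

In this section, we find the best weighting. It changes one term of ES(λ)-CV: the λ-return is averaged with the *one-step target*, and not with the old entry.

> **Algorithm 1: MES(λ) with mixing weight $\epsilon$.** In each round, for every pair $X_0$:
>
> 1. Compute $G^{0}=R_1+\gamma\bar Q_1$.
> 2. Compute $G^{\lambda}=Q_0+\sum_{n\ge0}(\gamma\lambda)^n\rho_{1:n}(R_{n+1}+\gamma\bar Q_{n+1}-Q_n)$.
> 3. Set $Q_{\rm new}(X_0)=(1-\epsilon)G^{0}+\epsilon G^{\lambda}$.

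Its weights are $h_0=1$ and $h_n=\epsilon(\gamma\lambda)^n$ for $n\ge1$.

### The Speed Limit

Let $z_*=\min\{1,\gamma\kappa\}$ and $\lambda_*=\min\{1,1/(\gamma\kappa)\}$. Define
$$\psi=\frac{1-\gamma z_*}{\sqrt{\kappa-z_*^2}}=\begin{cases}\sqrt{1/\kappa-\gamma^2},&\gamma\kappa\le1,\\[2pt] (1-\gamma)/\sqrt{\kappa-1},&\gamma\kappa>1,\end{cases}\qquad r_*=\frac{\gamma}{1+\psi}.\tag{4}$$

**Theorem 2 (Speed Limit).** *If $h_0\le1$ or $\kappa=1$, then $r_\infty(h)\ge r_*$. Without either condition, $r_\infty(h)\ge\gamma r_*$. MES($\lambda_*$) with $\epsilon=r_*\sqrt{\kappa-z_*^2}/z_*$ has $r_\infty=r_*$.*

*Proof.* See Appendix B. ∎

**Remark 2.** There are two regimes. **(I)** If $\gamma\kappa\le1$, then $\lambda_*=1$ and the speed-up has order $(1-\gamma)^{-1/2}$. **(II)** If $\gamma\kappa>1$, the speed-up is less than $1+(\kappa-1)^{-1/2}$. In both regimes, $\lambda_*$ is the largest $\lambda\le 1$ that guarantees $\gamma\lambda\rho\le1$.

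**Remark 3.** The lower bound uses only problems with $\rho\in\{0,\kappa\}$. On these, clipping $\rho$ at a fixed level merely rescales the weights. The limit therefore also applies to Retrace (Munos et al. 2016).

A mean-square lower bound could be caused by rare large ratios. The next result shows that tolerating infinite variance does not remove the limit.

**Theorem 3 (Absolute Error).** *If $\gamma\ge1/2$ and $\kappa\le2$, both lower bounds of Theorem 2 hold for $r_{\rm abs}$. For all $\gamma$ and $\kappa$, ES(λ)-CV with $\alpha\in(0,1]$ has $r_{\rm abs}\ge1-4(1-\gamma)$.*

*Proof.* See Appendix C. ∎

For $\kappa>2$ the class of problems only grows, so the bounds for $\kappa=2$ still apply.

### Convergence Analysis

With few actions, sampling noise also enters the state averages $\bar x$. A smaller mixing weight controls it. For $\kappa>1$, let
$$\Lambda=\frac12\left(1+\sqrt{\frac{\kappa+3}{\kappa-1}}\right),\qquad\text{so that}\quad\Lambda(\Lambda-1)=\frac1{\kappa-1}.$$

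**Theorem 4 (Convergence of Algorithm 1).** *Run MES($\lambda_*$) with the following $\epsilon$, and define $\hat r$ accordingly.*

- *If $\gamma\kappa\le1$, let $\omega=\sqrt{1-\gamma^2\kappa}$, $\epsilon=\omega/(1+\omega)$ and $\hat r=\gamma\sqrt\kappa/(1+\omega)$.*
- *If $\gamma\kappa>1$, let $\epsilon=r_*/\Lambda$, $\theta=r_*(1-\gamma)(\Lambda-1)$ and $\hat r^2=(\gamma-\theta)^2+\kappa\theta^2$.*

*Then $\hat r\le1/(1+\psi)$. For every problem, and under any dependence among the trajectories of a round,*
$$\mathbb E\|Mx\|^2\le\hat r^2\|x\|^2.\tag{5}$$
*With $\sigma^2=\mathbb E[\zeta_0^2]$ for $X_0\sim\xi$, it follows that*
$$\big(\mathbb E\|x^{(k)}\|^2\big)^{1/2}\le\hat r^{\,k}\|x^{(0)}\|+\sigma\sqrt{\frac{1+\hat r^2}{1-\hat r^2}}.\tag{6}$$

*Proof.* See Appendix D. ∎

**Remark 4.** Theorems 2 and 4 give, over all MDPs,
$$\frac{\gamma}{1+\psi}\le\inf_{h_0\le1}r(h)\le\frac{1}{1+\psi}.$$
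On-policy there is no gap: $\hat r=r_*=\gamma/(1+\sqrt{1-\gamma^2})$, and (5) is an identity for every MDP and every table.

**Remark 5.** Since Theorem 4 allows dependence, a round can consist of one behavior trajectory that visits every pair. Each pair uses the suffix that starts at its first visit. By the strong Markov property, this suffix has the required law.

Let $\Gamma(h)$ be the smallest constant such that $\mathbb E\|Mx\|^2\le\Gamma(h)^2\|x\|^2$ for all problems and tables.

**Theorem 5 (Long Horizons).** *For fixed $\kappa>1$, with the infimum over all weightings,*
$$\lim_{\gamma\to1}\frac{1-\inf_h\Gamma(h)}{1-\gamma}=\Lambda .$$
*The algorithm of Theorem 4 attains this limit.*

*Proof.* See Appendix E. ∎

At $\kappa=2$, the limit is the golden ratio. Table 1 evaluates our formulas. Large gains require the two policies to be close.

| $\kappa$ | 1 | 1.01 | 1.1 | 2 |
|---|---|---|---|---|
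| Limit $r_*$ (Theorem 2) | 43.75 | 10.89 | 4.15 | 2.00 |
| Guarantee $\hat r$ (Theorem 4) | 43.75 | 10.36 | 3.69 | 1.62 |

*Table 1: Speed-up at $\gamma=0.999$.*

### Related Works and Comparison

At $\lambda=1$, the return of ES(λ)-CV is the doubly robust estimator (Jiang and Li 2016; Thomas and Brunskill 2016). Using the current estimate as the next control variate is the idea of sequential Monte Carlo (Halton 1962; Henderson and Simon 2004). Munos (2006) proves geometric convergence of this scheme for on-policy value estimation. Our results add the optimal rate and its dependence on the mismatch of the policies.

The closest off-policy lower bound is due to Rowland, Dabney and Munos (2020). They show that a single update cannot have small variance, small bias and a small contraction rate at once. We solve the corresponding trade-off for the iterated update. Pan and Schölkopf (2026) study the variance of phased TD and its reduction by control variates.

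Mixtures of returns go back to Watkins (1989), and Daley, White and Machado (2024) use them to reduce variance. Daley, Machado and White (2024) study general TD-error weights through the expected operator. Goyal and Grand-Clément (2019) obtain the same number as our on-policy $r_*$, using momentum and the exact Bellman operator of a reversible chain.

| Reference | Update | Setting | Rate |
|---|---|---|---|
| Munos et al. (2016) | expected | off-policy | at most $\gamma$ |
| Yang et al. (2019) | expected | off-policy | $(\gamma-\gamma\lambda)/(1-\gamma\lambda)$ |
| Munos (2006) | sampled | on-policy | geometric |
| Goyal and Grand-Clément (2019) | exact, with momentum | reversible chain | $\gamma/(1+\sqrt{1-\gamma^2})$ |
| This paper | sampled | off-policy | $1/(1+\psi)$, optimal up to a factor $\gamma$ |

*Table 2: Rates for tabular policy evaluation.*

## Conclusion

In this paper, we determine how much a fixed multi-step return with a learned control variate can accelerate off-policy evaluation. In the many-action limit, a mixture of the one-step target and a single λ-return is optimal. On general MDPs with $\kappa>1$, a factor of at most $\gamma$ remains between our bounds on the asymptotic rate. Our rates count rounds rather than transitions, and our lower bounds do not cover weights that change between rounds.

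## References

- Biggins, J. D. 1977. Chernoff's theorem in the branching random walk. *J. Appl. Probab.* 14.
- Daley, B.; Machado, M. C.; White, M. 2024. Demystifying the recency heuristic in temporal-difference learning. arXiv:2406.12284.
- Daley, B.; White, M.; Machado, M. C. 2024. Averaging n-step returns reduces variance in reinforcement learning. *ICML*.
- De Asis, K.; Sutton, R. S. 2018. Per-decision multi-step temporal difference learning with control variates. arXiv:1807.01830.
- Durrett, R.; Liggett, T. M. 1983. Fixed points of the smoothing transformation. *Z. Wahrsch. Verw. Gebiete* 64.
- Goyal, V.; Grand-Clément, J. 2019. A first-order approach to accelerated value iteration. arXiv:1905.09963.
- Halton, J. H. 1962. Sequential Monte Carlo. *Proc. Cambridge Philos. Soc.* 58.
- Henderson, S. G.; Simon, B. 2004. Adaptive simulation using perfect control variates. *J. Appl. Probab.* 41.
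- Jiang, N.; Li, L. 2016. Doubly robust off-policy value evaluation for reinforcement learning. *ICML*.
- Kearns, M.; Singh, S. 2000. Bias-variance error bounds for temporal difference updates. *COLT*.
- Munos, R. 2006. Geometric variance reduction in Markov chains. *JMLR* 7:413–427.
- Munos, R.; Stepleton, T.; Harutyunyan, A.; Bellemare, M. 2016. Safe and efficient off-policy reinforcement learning. *NeurIPS*.
- Pan, H.-R.; Schölkopf, B. 2026. On the variance of temporal difference learning and its reduction using control variates. arXiv:2606.20357.
- Rowland, M.; Dabney, W.; Munos, R. 2020. Adaptive trade-offs in off-policy learning. *AISTATS*.
- Sutton, R. S.; Barto, A. G. 2018. *Reinforcement Learning: An Introduction*. MIT Press.
- Thomas, P.; Brunskill, E. 2016. Data-efficient off-policy policy evaluation for reinforcement learning. *ICML*.
- Watkins, C. 1989. *Learning from Delayed Rewards*. PhD thesis, Cambridge.
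- Yang, L.; Zhang, Y.; Wen, J.; Zheng, Q.; Li, P.; Pan, G. 2019. Expected Sarsa(λ) with control variate for variance reduction. arXiv:1906.11058.

## Appendix A: Proof of Theorem 1

In expectations over one trajectory we take $X_0\sim\xi$, so $\mathbb E\|Mx\|^2=\mathbb E[(Mx)(X_0)^2]$. Let $\varphi\ge0$ depend on the trajectory up to $(R_{n+1},S_{n+1})$. For $j\le n$, a change of measure gives
$$\mathbb E_\mu[\rho_{1:n}\varphi]=\mathbb E_\pi[\varphi],\qquad \mathbb E_\mu[\rho_{1:j}\rho_{1:n}\varphi]\le\kappa^j\,\mathbb E_\pi[\varphi].\tag{7}$$
The second relation is an equality when $\rho\in\{0,\kappa\}$. The first gives $\mathbb EM=f(P)$.

**Test problems.** The problem $\mathcal C_{N,m}$ has states $\mathbb Z/N$ and zero rewards, and every action moves $s$ to $s+1$. Actions $1,\dots,m$ have $\pi=1/m$ and $\mu=1/(\kappa m)$. One extra action has $\pi=0$ and $\mu=1-1/\kappa$.

**Lower bound by $B$.** If $z^N=1$, then $e(s,a)=z^s$ satisfies $Pe=ze$. For its real or imaginary part $x$, Jensen's inequality gives
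$$\mathbb E\|M_{k-1}\cdots M_0x\|_1\ge\|f(P)^kx\|_1\ge|f(z)|^k/2 .$$
Roots of unity are dense in the circle. Hence $r_m\ge B$ for every $m$, and also $r_{\rm abs}\ge B$.

**Lower bound by $W$.** In $\mathcal C_{1,m}$, let $T$ be the first time $n\ge1$ at which the extra action is taken, with $T=\infty$ if $\kappa=1$. Then $\mathbb P(T>n)=\kappa^{-n}$ and $\rho_{1:n}=\kappa^n\mathbf 1\{n<T\}$. Given $T$, the actions $A_n$ with $1\le n<T$ are independent and uniform on $\{1,\dots,m\}$. For $a\le m$,
$$(Mx)(a)=g_0u(a)+Y_a,\qquad Y_a=\sum_{1\le n<T}g_n\kappa^nu(A_n)+\bar x\Big(1-(1-\gamma)\sum_{n<T}h_n\kappa^n\Big).\tag{8}$$
The $Y_a$ are i.i.d., and $\operatorname{Var}Y_a\ge\mathbb E\operatorname{Var}(Y_a|T)=\|u\|^2\sum_{n\ge1}g_n^2\kappa^n$. So the centered part $u'$ of $Mx$ satisfies
$$\mathbb E\|u'\|^2=g_0^2\|u\|^2+\Big(1-\frac1m\Big)\operatorname{Var}Y_1\ge\Big(g_0^2+\Big(1-\frac1m\Big)\sum_{n\ge1}g_n^2\kappa^n\Big)\|u\|^2,\tag{9}$$
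including when the right side is infinite. Iterating (9) and letting $m\to\infty$ gives $r_\infty\ge W$.

**Upper bound.** Suppose that $W<\infty$ and $\pi\le1/m$. The terms of $Mu=\sum g_n\rho_{1:n}u_n$ are martingale differences, so (7) gives $\mathbb E\|Mu\|^2\le W^2\|u\|^2$. Next,
$$C_0=\sum_{j,n}|h_jh_n|\kappa^{\min(j,n)}<\infty.\tag{10}$$
For $\kappa=1$ this follows from summability. For $\kappa>1$, write $\kappa^{\min(j,n)}=\kappa^{j/2}\kappa^{n/2}\kappa^{-|j-n|/2}$ and use Young's convolution inequality.

Since $\mathbb E_\pi(\gamma\bar x_{n+1}-\bar x_n)^2\le4\|\bar x\|^2$, Eq. (7) gives $\mathbb E\|M\bar x\|^2\le C^2\|\bar x\|^2$ with $C=1+2\sqrt{C_0}$. Thus $(\mathbb E\|Mx\|^2)^{1/2}\le C\|\bar x\|+W\|u\|$.

Because $Pu=0$, the mean of $\overline{Mx}$ is $\overline{f(P)\bar x}$. Von Neumann's inequality states that $\|f(P)\|\le\max_{|z|=1}|f(z)|$ for a Hilbert space contraction $P$. So this mean has norm at most $B\|\bar x\|$. By independence,
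$$\operatorname{Var}\overline{Mx}(s)=\sum_a\pi(a|s)^2\operatorname{Var}(Mx)(s,a)\le\frac1m\sum_a\pi(a|s)\,\mathbb E(Mx)(s,a)^2 .$$
Let $a_k$ and $b_k$ be the root-mean-square norms of the state average and the centered part of $M_{k-1}\cdots M_0x$. Minkowski's inequality gives, entrywise,
$$\binom{a_{k+1}}{b_{k+1}}\le\begin{pmatrix}B+C/\sqrt m&W/\sqrt m\\ C&W\end{pmatrix}\binom{a_k}{b_k}.$$
The matrix does not depend on the problem. Its spectral radius tends to $\max\{B,W\}$ as $m\to\infty$. ∎

## Appendix B: Proof of Theorem 2

Write $z=z_*$, and note that $\gamma\le z\le1$.

**Lemma 1.** *Let $t>0$ satisfy $B(h)\le t$ and*
$$\sum_{n\ge1}|g_n|z^n\le\frac{tz}{\sqrt{\kappa-z^2}}.\tag{11}$$
*Then $t\ge\gamma r_*$. If $h_0\le1$ or $\kappa=1$, then $t\ge r_*$.*

*Proof.* The function $f/t$ is bounded by one on the unit disc and is real on the real axis. Its value at zero is $y=g_0/t\in[-1,1]$. For $z<1$, the Schwarz–Pick lemma gives
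$$\frac{f(z)}t\le\frac{z+y}{1+zy}=z+\frac{y(1-z^2)}{1+zy}\le z+y(1-z^2).$$
For $z=1$ the outer inequality is just $f(1)\le t$. On the other hand, (11) and (4) give
$$f(z)=\gamma z+(1-\gamma z)\sum_{n\ge0}g_nz^n\ge\gamma z+(1-\gamma z)g_0-tz\psi .$$
Combining the two bounds and dividing by $z$, we get
$$(1+\psi)t\ge\gamma+g_0(z-\gamma).$$
The last term is nonnegative if $h_0\le1$, and it is zero if $\kappa=1$. In general it is at least $-t(1-\gamma)$, and $1+\psi+(1-\gamma)\le(1+\psi)/\gamma$. ∎

If $t\ge\max\{B,W\}$, Cauchy–Schwarz gives (11), since $\sum_{n\ge1}(z^2/\kappa)^n=z^2/(\kappa-z^2)$. Theorem 1 and Lemma 1 now give the lower bounds.

For attainment, put $c=\gamma\lambda_*=z/\kappa$. The chosen $\epsilon$ gives $W^2=\epsilon^2z^2/(\kappa-z^2)=r_*^2$. Moreover,
$$f(y)=(\gamma-\epsilon c)y+\frac{\epsilon c(\gamma-c)y^2}{1-cy}.$$
Its coefficients are nonnegative, since $c\le\gamma$ and $\epsilon c=r_*\sqrt{\kappa-z^2}/\kappa\le\gamma$. In both cases of (4), therefore,
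$$B=f(1)=\gamma-\epsilon c\,\frac{1-\gamma}{1-c}=\gamma-r_*\psi=r_* .\qquad∎$$

## Appendix C: Proof of Theorem 3

We pass to a smoothing transform (Durrett and Liggett 1983). We then use the classical device of embedding a Galton–Watson process in a branching random walk (see Biggins 1977).

**Step 1: many actions.** Use $\mathcal C_{1,m}$ with $m$ even, and let $x^{(0)}$ take the values $\pm1$ equally often. Let $\nu_0$ be uniform on $\{\pm1\}$. Let $\nu_{k+1}$ be the law of $\sum_{0\le n<T}g_n\kappa^nZ_n$, where the $Z_n\sim\nu_k$ and $T$ are independent. Each $\nu_k$ is integrable and centered.

We claim that as $m\to\infty$, the empirical law $\hat\nu_k$ of $(x^{(k)}(a))_{a\le m}$ tends to $\nu_k$ in probability in the 1-Wasserstein distance $d_W$. Assume this for $k$, so that $\bar x^{(k)}\to0$ in probability. By (3),
$$x^{(k+1)}(a)=\sum_{n<T}g_n\kappa^nx^{(k)}(A_n)+\gamma\bar x^{(k)}\sum_{n<T}h_n\kappa^n,\qquad A_0=a .$$
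Given $x^{(k)}$, these entries are independent. Let $\hat F$ be their empirical distribution function, $\bar F$ its conditional mean, and $F$ the distribution function of $\nu_{k+1}$. Coupling term by term gives
$$\int|\bar F-F|\le d_W(\hat\nu_k,\nu_k)\sum|g_n|+|\bar x^{(k)}|\sum|h_n|\to0$$
in probability. Also, pointwise, $\mathbb E[\,|\hat F-\bar F|\mid x^{(k)}]\le\min\{m^{-1/2},2\bar F,2(1-\bar F)\}$. The integral of this bound tends to zero in probability, because $\min\{F,1-F\}$ is integrable. This proves the claim, and hence
$$\liminf_{m\to\infty}\mathbb E\|x^{(k)}\|_1\ge\int|y|\,d\nu_k(y).$$

**Step 2: counting paths.** Unfold the recursion into a tree. Each node has children labeled $0\le n<T$, with its own independent $T$, and an edge labeled $n$ has weight $g_n\kappa^n$. Then $\nu_k$ is the law of the sum of the path weights at depth $k$, taken with independent uniform signs.

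Fix a rational probability vector $(p_n)$ with finite support in $\{n:g_n\ne0\}$. Put
$$A=\sum p_n\log(|g_n|\kappa^n),\qquad\Delta=-\sum p_n\log(p_n\kappa^n).$$
Choose $j$ so that all $jp_n$ are integers. Let $N_i$ count the nodes at depth $ij$ whose path uses each label $n$ exactly $jp_n$ times in each of its $i$ blocks of length $j$. These paths have absolute weight $e^{ijA}$. By Jensen's and Khintchine's inequalities,
$$\int|y|\,d\nu_{ij}\ge e^{ijA}\,\mathbb E\sqrt{N_i}\,/\sqrt2 .$$

The sequence $(N_i)$ is a Galton–Watson process with bounded offspring. Its offspring mean is
$$a=\frac{j!}{\prod(jp_n)!}\prod\kappa^{-njp_n}=e^{j\Delta+o(j)}.$$
The usual variance formula gives $\mathbb EN_i^2\le C_j(i+1)\max\{a^i,a^{2i}\}$. By Hölder's inequality,
$$\mathbb E\sqrt{N_i}\ge\frac{(\mathbb EN_i)^{3/2}}{(\mathbb EN_i^2)^{1/2}}\ge\frac{\min\{a^i,a^{i/2}\}}{\sqrt{C_j(i+1)}} .$$
Letting $i\to\infty$ and then $j\to\infty$ gives
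$$\log r_{\rm abs}\ge A+\min\{\Delta,\Delta/2\}.\tag{12}$$
By continuity, the $p_n$ need not be rational.

**Step 3: choosing $p$.** Let $z=z_*$ and $\Sigma=\sum_{n=1}^N|g_n|z^n$, which we may assume is positive. Take $p_n=|g_n|z^n/\Sigma$ for $1\le n\le N$, and put $\bar n=\sum np_n\ge1$. Then $A=\log\Sigma-\bar n\log z-\Delta$, so (12) becomes
$$\log\Sigma\le\log r_{\rm abs}+\max\{\bar n\log z,\ \bar n\log z+\Delta/2\}.$$
By Jensen's inequality, the second entry of the maximum satisfies
$$\bar n\log z+\frac\Delta2=\frac12\sum p_n\log\frac{(z^2/\kappa)^n}{p_n}\le\log\frac z{\sqrt{\kappa-z^2}}.$$
The first entry is at most $\log z$, so it obeys the same bound if $\kappa-z^2\le1$. For $z=1$ this holds since $\kappa\le2$. For $z=\gamma\kappa$ it holds since $\kappa-\gamma^2\kappa^2\le1/(4\gamma^2)\le1$.

Letting $N\to\infty$ proves (11) for every $t>r_{\rm abs}$. Appendix A gives $B\le r_{\rm abs}$, so Lemma 1 applies.

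Finally, every class contains the on-policy problems. Apply (12) with $\kappa=1$ and $p_n\propto g_n^2$ for $0\le n\le N$. Here $\Delta\ge0$, so letting $N\to\infty$ gives $r_{\rm abs}^2\ge\sum g_n^2$. The proof of Corollary 1 with $\kappa=1$ now gives the bound for ES(λ)-CV. ∎

## Appendix D: Proof of Theorem 4

The quantity $\mathbb E\|Mx\|^2$ depends only on the law of each separate trajectory. Dependence within a round therefore plays no role.

Let $c=\gamma\lambda_*$, so that $\kappa c^2<1$. Define
$$D_j=\sum_{n\ge0}c^n\rho_{j+1:j+n}(\gamma\bar x_{j+n+1}-x_{j+n}),\qquad w=(\gamma-c)P(I-cP)^{-1}x .$$
By (7), $d=\mathbb ED_0^2$ is finite and $\mathbb E[D_0|X_0]=(w-x)(X_0)$. Put $V=\|\bar x\|^2$, $U=\|u\|^2$ and $K=\langle\bar x,w-x\rangle$. For every real $e$, stationarity and $\rho_1^2\le\kappa\rho_1$ give
$$\mathbb E(\gamma\bar x_1+e\rho_1D_1)^2\le\gamma^2V+2\gamma eK+e^2\kappa d.\tag{13}$$
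We use (13) twice. For $e=\epsilon c$, its left side is $\mathbb E\|Mx\|^2$. For $e=c$, its left side is $\mathbb E(x_0+D_0)^2=V-U+2K+2\langle u,w\rangle+d$, which yields
$$(1-\kappa c^2)d\le U-(1-\gamma^2)V-2(1-\gamma c)K-2\langle u,w\rangle.\tag{14}$$

**Case $\gamma\kappa\le1$.** Here $c=\gamma$, $w=0$ and $K=-V$. So (14) reads $\omega^2d\le U+(1-\gamma^2)V$. Our choice of $\epsilon$ satisfies $1-2\epsilon=\epsilon^2\gamma^2\kappa/\omega^2=\hat r^2$. Hence (13) gives
$$\mathbb E\|Mx\|^2\le\hat r^2\gamma^2V+\hat r^2\big(U+(1-\gamma^2)V\big)=\hat r^2\|x\|^2 .$$
Equality holds throughout if $\kappa=1$. Finally, $\hat r=\gamma/(\kappa^{-1/2}+\psi)\le1/(1+\psi)$, because $\kappa^{-1/2}\ge\gamma$.

**Case $\gamma\kappa>1$.** Here $c=1/\kappa<\gamma$, $1-\kappa c^2=1-c$, and $\Lambda(\Lambda-1)=c/(1-c)$. Since $c(1+c)\le c/(1-c)$, we have $c\le\Lambda-1$.

Let $\tau=(1-\gamma)/(1-c)\in(0,1)$ and $\beta=1-\tau$. By (1), $\|w\|\le\beta\sqrt V$. Thus
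$$J:=\beta V-\langle\bar x,w\rangle\ge0,\qquad K=-\tau V-J .$$
Since $w=P((1-c)\beta x+cw)$, Eq. (1) and convexity give $\|w\|^2\le(1-c)\beta^2V+c\|\bar w\|^2$. Together with $\|\bar w-\beta\bar x\|^2\ge0$, this gives
$$\|w-\bar w\|^2\le(1-c)(\beta^2V-\|\bar w\|^2)\le2(1-c)\beta J .$$
Consequently
$$-2\langle u,w\rangle=-2\langle u,w-\bar w\rangle\le\frac U{\Lambda-1}+2(\Lambda-1)(1-c)\beta J .$$

Insert this in (14) and divide by $1-c$. Using $(1-\gamma c)/(1-c)=1+c\tau$ and $1+c\tau+(\Lambda-1)\beta\le\Lambda$, we obtain
$$d\le(1+c)\tau^2V+2\Lambda J+\frac{\Lambda^2}{c}U .$$
Now apply (13) with $e=\epsilon c$. Since $\epsilon c\tau=\theta$ and $\epsilon\Lambda=r_*$,
$$\mathbb E\|Mx\|^2\le\big((\gamma-\theta)^2+\kappa\theta^2\big)V-2\epsilon c(\gamma-r_*)J+r_*^2U\le\hat r^2V+r_*^2U .$$

It remains to show that $r_*\le\hat r\le r_*/\gamma$. By (4), $\gamma-\theta=r_*(1+(1-\gamma)\ell)$, where
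$$\ell=\sqrt{\Lambda(\Lambda-1)}-(\Lambda-1)\in[0,\tfrac12].$$
Hence $\hat r\ge r_*$, which proves (5). Also $(\Lambda-1)^2\le c/(1-c)$, so $\kappa\theta^2\le r_*^2(1-\gamma)\tau$. Therefore
$$\hat r^2\le r_*^2\Big[\Big(1+\frac{1-\gamma}2\Big)^2+(1-\gamma)\Big]\le r_*^2(2-\gamma)^2\le\frac{r_*^2}{\gamma^2}.$$

**Additive noise.** The terms of $\eta$ are martingale differences, so $\mathbb E\|\eta\|^2\le\sigma^2(1+W^2)$. Theorem 1 and (5) give $W\le\hat r$.

Write $x^{(k)}=M_{k-1}\cdots M_0x^{(0)}+y^{(k)}$, where $y^{(0)}=0$. The vector $y^{(k)}$ is centered and independent of $(M_k,\eta_k)$, so $\mathbb E\langle M_ky^{(k)},\eta_k\rangle=0$. Thus
$$\mathbb E\|y^{(k+1)}\|^2\le\hat r^2\,\mathbb E\|y^{(k)}\|^2+\sigma^2(1+\hat r^2).$$
Summing this recursion and applying Minkowski's inequality proves (6). ∎

## Appendix E: Proof of Theorem 5

As $\gamma\to1$ we have $\gamma\kappa>1$ and $r_*\to1$. Theorem 4 then gives $1-\hat r=(\Lambda+o(1))(1-\gamma)$.

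For the converse, take $\gamma_j\to1$ and weightings $h^j$ with $\Gamma(h^j)\le1$. Since $\Gamma\ge r\ge\max\{B,W\}$ and $B\ge f(1)$,
$$|g^j_n|\le\kappa^{-n/2},\qquad\frac{1-\Gamma(h^j)}{1-\gamma_j}\le\sum_nh^j_n .$$
Along a subsequence, $h^j$ converges in $\ell^1$ to some $h$. Define $M$ by (3) with this $h$ and $\gamma=1$. Fatou's lemma gives $W(h)\le1$, and $\mathbb E\|Mx\|^2\le\|x\|^2$ on every problem. It suffices to show that $H=\sum h_n$ is at most $\Lambda$. We may assume $H>1$.

Take the states $\pm1$. The target policy switches state with probability $p$ and stays otherwise. Let $\mu=\pi/\kappa$ on these two actions, with the remaining probability on an extra action. Let $I_n$ indicate a switch at time $n$. Put $b=2(H-1)$ and choose the table with $x_n=S_n(1+b(I_n-p))$. Then $\bar x_n=S_n$, and
$$\delta_n:=\bar x_{n+1}-x_n=-2S_n\big(p+H(I_n-p)\big).$$
As $p\to0$,
$$\frac{\mathbb E_\pi\delta_n^2}p\to4H^2,\qquad\frac{\mathbb E_\pi[x_0\delta_0]}p\to-2-2bH,\qquad\frac{\mathbb E_\pi[x_0\delta_n]}p=-2\,\mathbb E_\pi[x_0S_n]\to-2\quad(n\ge1).$$
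All three ratios are bounded uniformly in $n$. Under $\pi$ the $|\delta_n|$ are i.i.d. with mean $O(p)$. By (7) and (10), the products $\delta_j\delta_n$ with $j\ne n$ therefore contribute $O(p^2)$ to $\mathbb E\|Mx\|^2$. Hence
$$0\ge\lim_{p\to0}\frac{\mathbb E\|Mx\|^2-\|x\|^2}{p}=4H^2\sum_{n\ge0}h_n^2\kappa^n-4H-8H(H-1)h_0 .$$
With $y=1-1/H$, this says
$$(h_0-y)^2+\sum_{n\ge1}h_n^2\kappa^n\le y^2+\frac1H=\frac{H^2-H+1}{H^2}.$$
By Cauchy–Schwarz, the left side is at least $(H-y)^2(\kappa-1)/\kappa$. Since $H-y=(H^2-H+1)/H$, we conclude that $H(H-1)\le1/(\kappa-1)$, that is, $H\le\Lambda$. ∎
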